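# A Short Convergence Proof for Accelerated Mini-Batch Prox-SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda's Acc-Prox-SVRG minimizes a regularized finite sum by combining Nesterov's momentum with a mini-batch variance-reduced gradient. Its convergence theorem was proved with a stochastic estimate sequence. We give a short, self-contained proof for the same algorithm under the same hypotheses, and we obtain a smaller contraction factor. The proof bounds the variance by a Bregman divergence that the accelerated step already supplies with a negative sign. The variance therefore never has to be transferred from the extrapolated point to the current iterate.

## 1 Introduction

We study the composite problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ f(x)=g(x)+h(x),\qquad g(x)=\frac1n\sum_{i=1}^n g_i(x), \tag{1}$$

in the setting of Nitanda [1].

**Assumption 1.** *Every $g_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

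**Assumption 2.** *The average $g$ is $\mu$-strongly convex, where $\mu>0$.*

**Assumption 3.** *The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.*

Let $x_*$ be the unique minimizer of $f$, and let $\kappa=L/\mu$. By Assumptions 1 and 2, the Bregman divergence $D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$ satisfies

$$\frac\mu2\|x-y\|^2\le D(x,y)\le\frac L2\|x-y\|^2. \tag{2}$$

Johnson and Zhang [2] introduced SVRG, and Xiao and Zhang [3] extended it to (1). It reaches accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Nitanda [1] added Nesterov's momentum [4] and mini-batches. His Theorem 1 gives a complexity that interpolates between this bound and the accelerated bound $O(n\sqrt\kappa\log(1/\epsilon))$. Wang and Zhang [5] analyzed an inexact extension, again with estimate sequences. Nitanda [6] later used linear coupling, but for a different algorithm and with $h\equiv0$.

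A well-known alternative to estimate sequences is to compare the proximal step with a convex combination of the iterate and $x_*$, as in Beck and Teboulle [7] and Chambolle and Pock [8]. Kulunchakov and Mairal [9] developed this potential argument for stochastic gradients. Theirs is the closest analysis to ours, and we borrow its outline.

That argument leaves the variance as an additive error. The difficulty is that the variance arises at the extrapolated point $y_k$, while the potential controls $f(x_k)$. The bound of [3] involves $f(y_k)$, which may even be infinite. Nitanda [1, Lemma 4] passes from $y_k$ to $x_k$ at the cost of a term $L^2\|x_k-y_k\|^2$. He cancels it against a negative term carried through the whole analysis. Ilandarideva et al. [10, Lemma 2] make a similar transfer for state-dependent noise.

In this paper we show that no transfer is needed. The mean squared difference of the component gradients at $y_k$ and $x_*$ is symmetric in the two points. It is therefore bounded by $2LD(x_*,y_k)$ as well as by the customary $2LD(y_k,x_*)$, and $D(x_*,y_k)$ already occurs in the potential argument with a negative sign.

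Paying for variance with the slack in a convexity inequality is not itself new. It appears without acceleration in the analysis of SAGA [11]. Allen-Zhu [12] cancels a divergence between the snapshot and the query point by adding a momentum term to the algorithm. Driggs et al. [13] use a divergence between the iterate and the query point. Our contribution is to observe that the divergence between $x_*$ and the query point suffices for the unmodified algorithm of [1], and yields its full theorem.

## 2 Accelerated Mini-Batch Prox-SVRG

We recall the method of [1]. It has a learning rate $\eta>0$, a mini-batch size $b\in\{1,\dots,n\}$ and a stage length $m\ge1$. Put

$$\theta=\sqrt{\mu\eta},\qquad \delta=\frac{n-b}{b(n-1)}\quad(\delta=0\text{ if }b=n).$$

Stage $s$ maps the snapshot $\tilde x_s$ to $\tilde x_{s+1}$ as shown in Figure 1.

---

1. Set $x_1=y_1=\tilde x=\tilde x_s$ and compute $\nabla g(\tilde x)$.
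2. For $k=1,\dots,m$, draw a uniform $b$-element subset $I_k$ of $\{1,\dots,n\}$, independently of the past, and set

$$\begin{aligned}
v_k&=\frac1b\sum_{i\in I_k}\big(\nabla g_i(y_k)-\nabla g_i(\tilde x)\big)+\nabla g(\tilde x),\\
x_{k+1}&=\operatorname{prox}_{\eta h}(y_k-\eta v_k)=\arg\min_w\Big\{h(w)+\langle v_k,w-y_k\rangle+\frac1{2\eta}\|w-y_k\|^2\Big\},\\
y_{k+1}&=x_{k+1}+\frac{1-\theta}{1+\theta}(x_{k+1}-x_k).
\end{aligned}$$

3. Return $\tilde x_{s+1}=x_{m+1}$.

---

Figure 1: One stage of Acc-Prox-SVRG

As in [1], we require that, for some $0<p<1$,

$$\eta\le\min\left\{\frac{(pb)^2}{64}\left(\frac{n-1}{n-b}\right)^2\frac{\mu}{L^2},\ \frac1{2L}\right\}, \tag{3}$$

where the first entry is $+\infty$ if $b=n$. With $r=p/2$, this is equivalent to

$$4L\delta\eta\le r\theta\qquad\text{and}\qquad L\eta\le\tfrac12. \tag{4}$$

Since $\mu\le L$, it follows that $0<\theta<1$.

## 3 Analysis

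We fix a stage and condition on its snapshot $\tilde x$. We may assume $f(\tilde x)<\infty$, since otherwise the theorem below is trivial. The algorithm commutes with translations and ignores additive constants, so in the lemmas and proofs we take

$$x_*=0,\qquad f(x_*)=0.$$

The optimality condition $-\nabla g(0)\in\partial h(0)$ says that $h(x)-h(0)\ge-\langle\nabla g(0),x\rangle$. Together with (2), it gives

$$\frac\mu2\|x\|^2\le D(x,0)\le f(x)\qquad\text{for all }x. \tag{5}$$

We define the usual auxiliary point $z_k$ and potential $V_k$ by

$$(1+\theta)y_k=x_k+\theta z_k,\qquad V_k=f(x_k)+\frac\mu2\|z_k\|^2. \tag{6}$$

Let $\mathbb E_k$ denote expectation over $I_k$ given the past. The theorem will follow from a single recursion.

**Lemma 1.** *Under Assumptions 1–3 and condition (3), for $1\le k\le m$,*

$$\mathbb E_kV_{k+1}\le\big(1-(1-r)\theta\big)V_k+r\theta f(\tilde x). \tag{7}$$

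Its proof uses two textbook facts: the variance bound for sampling without replacement, and co-coercivity [4, Theorem 2.1.5]. The Supplementary Material proves each in a few lines.

**Lemma 2.** *Let $a_1,\dots,a_n\in\mathbb R^d$ have mean $\bar a$, and let $I$ be a uniform $b$-element subset of $\{1,\dots,n\}$. Then*

$$\mathbb E\Big\|\frac1b\sum_{i\in I}a_i-\bar a\Big\|^2\le\frac\delta n\sum_{i=1}^n\|a_i\|^2. \tag{8}$$

*Under Assumption 1, for all $x,y\in\mathbb R^d$,*

$$\frac1n\sum_{i=1}^n\|\nabla g_i(x)-\nabla g_i(y)\|^2\le2L\,D(x,y). \tag{9}$$

*Proof of Lemma 1.* Write $x,y,z$ for $x_k,y_k,z_k$, and put $e=v_k-\nabla g(y)$ and $u=(1-\theta)x$. Then

$$x_{k+1}-u=\theta z_{k+1},\qquad y-u=\theta\big((1-\theta)z+\theta y\big). \tag{10}$$

The first identity is the momentum rule $(1+\theta)y_{k+1}=2x_{k+1}-u$ combined with (6). The second is the definition of $z$ multiplied by $1-\theta$.

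The function $f-D(\cdot,y)=h+g(y)+\langle\nabla g(y),\cdot-y\rangle$ is convex. By Figure 1, $x_{k+1}$ minimizes the $(1/\eta)$-strongly convex function

$$Q(w)=f(w)-D(w,y)+\langle e,w-y\rangle+\frac1{2\eta}\|w-y\|^2.$$

By (2) and $L\eta\le\frac12$, we have $Q(w)-f(w)\ge\langle e,w-y\rangle+\frac1{4\eta}\|w-y\|^2\ge-\eta\|e\|^2$ for $w\in\operatorname{dom}h$. Using (10) and $\theta^2=\mu\eta$, we get

$$V_{k+1}-\eta\|e\|^2\le Q(x_{k+1})+\frac1{2\eta}\|x_{k+1}-u\|^2\le Q(u).$$

Since $\mathbb E_ke=0$ and $u-y$ does not depend on $I_k$,

$$\mathbb E_kV_{k+1}\le\big[f(u)-D(u,y)\big]+\frac1{2\eta}\|y-u\|^2+\eta\,\mathbb E_k\|e\|^2. \tag{11}$$

We bound these three terms in turn. Convexity of $f-D(\cdot,y)$, with $f(0)=0$ and $D(x,y)\ge0$, gives

$$f(u)-D(u,y)\le(1-\theta)f(x)-\theta D(0,y). \tag{12}$$

Convexity of the squared norm and (10) give

$$\frac1{2\eta}\|y-u\|^2\le(1-\theta)\frac\mu2\|z\|^2+\theta\,\frac\mu2\|y\|^2. \tag{13}$$

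For the variance, apply (8) to $a_i=\nabla g_i(y)-\nabla g_i(\tilde x)$ and split $a_i$ at the minimizer:

$$\begin{aligned}
\eta\,\mathbb E_k\|e\|^2
&\le\frac{2\delta\eta}n\sum_{i=1}^n\Big(\|\nabla g_i(0)-\nabla g_i(y)\|^2+\|\nabla g_i(\tilde x)-\nabla g_i(0)\|^2\Big)\\
&\underset{(9)}{\le}4L\delta\eta\big(D(0,y)+D(\tilde x,0)\big)
\underset{(4),(5)}{\le}r\theta\big(D(0,y)+f(\tilde x)\big).
\end{aligned} \tag{14}$$

Substituting (12)–(14) into (11), we obtain

$$\mathbb E_kV_{k+1}\le(1-\theta)V_k+\theta\Big[\frac\mu2\|y\|^2-(1-r)D(0,y)\Big]+r\theta f(\tilde x).$$

By (2), the bracket is at most $r\frac\mu2\|y\|^2$. By (6), $y$ is a convex combination of $x$ and $z$, so (5) gives $\frac\mu2\|y\|^2\le\frac\mu2\max\{\|x\|^2,\|z\|^2\}\le V_k$. This proves (7). $\square$

We now state the main result. Inequalities (16) and (17) are Theorem 1 of [1], and (15) sharpens them. Expectations are conditional on $\tilde x_s$.

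**Theorem 1.** *Let Assumptions 1–3 hold, let $0<p<1$, and let $\eta$ satisfy (3). Write $\Delta_s=f(\tilde x_s)-f(x_*)$. For every $m\ge1$,*

$$\mathbb E\,\Delta_{s+1}\le\left(2\Big(1-\big(1-\tfrac p2\big)\sqrt{\mu\eta}\Big)^m+\frac p{2-p}\right)\Delta_s, \tag{15}$$

*and consequently*

$$\mathbb E\,\Delta_{s+1}\le\left(\big(1-(1-p)\sqrt{\mu\eta}\big)^m+\frac p{1-p}\right)(2+p)\,\Delta_s. \tag{16}$$

*If in addition $m\ge\frac1{(1-p)\sqrt{\mu\eta}}\log\frac{1-p}p$, then*

$$\mathbb E\,\Delta_{s+1}\le\frac{2p(2+p)}{1-p}\,\Delta_s. \tag{17}$$

The factor in (16) can be less than one only if $p<(\sqrt{13}-3)/2\approx0.30$. The factor in (15) is at most $1/(2-p)<1$ for every $p\in(0,1)$ when

$$m=\left\lceil\frac2\theta\log\frac{2(2-p)}{1-p}\right\rceil, \tag{18}$$

because its first term is then at most $2\exp(-\theta m/2)\le\frac{1-p}{2-p}$. A stage evaluates $n+2bm$ component gradients, and equality in (3) gives $b/\theta=\max\{\frac8p\frac{n-b}{n-1}\kappa,\ b\sqrt{2\kappa}\}$. We thus recover the complexity in [1, Corollary 1] without requiring $p$ to be small.

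**Corollary 1.** *Let Assumptions 1–3 hold and fix any $p\in(0,1)$. Choose $\eta$ with equality in (3), and choose $m$ by (18). The number of component gradients needed to reduce the expected objective gap by a factor $\epsilon$ is*

$$O\left(\Big(n+\max\Big\{\frac{n-b}{n-1}\kappa,\ b\sqrt\kappa\Big\}\Big)\log\frac1\epsilon\right),$$

*where the implied constant depends only on $p$.*

Table 1: Ingredients of the proofs.

| | Nitanda [1] | Potential argument [9] with the variance bound of [1] | **This paper** |
|---|---|---|---|
| Quantities tracked | estimate functions, their minima and minimizers, and a majorizing sequence | one potential | one potential |
| Inductions over $k$ | four | one | one |
| Points in the variance bound | $y_k,x_k,x_*,\tilde x$ | $y_k,x_k,x_*,\tilde x$ | $y_k,x_*,\tilde x$ |
| Error term $L^2\lVert x_k-y_k\rVert^2$ | cancelled by a coefficient computation | needs a separate estimate | does not arise |

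Table 1 compares our argument with two alternatives. The proof in [1] is the only earlier proof of this exact theorem known to us. The middle column is the shortest route we know that can be assembled from existing analyses. Our proof removes the transfer step that both need. Apart from (14), the noise costs only one completed square and the observation that $y_k$ lies between $x_k$ and $z_k$.

It remains to iterate Lemma 1.

*Proof of Theorem 1.* Put $\rho=1-(1-r)\theta\in(0,1)$. Since $z_1=x_1=\tilde x$, (5) gives $V_1\le2f(\tilde x)$. Taking expectations in (7) and iterating, we find

$$\mathbb Ef(x_{m+1})\le\mathbb EV_{m+1}\le\rho^mV_1+\frac{r\theta}{1-\rho}f(\tilde x)\le\Big(2\rho^m+\frac r{1-r}\Big)f(\tilde x).$$

As $r=p/2$, this is (15). Inequality (16) follows term by term, since $\rho\le1-(1-p)\theta$ and $\frac p{2-p}\le\frac p{1-p}$. Under the additional condition on $m$,

$$\big(1-(1-p)\theta\big)^m\le\exp\big(-(1-p)\theta m\big)\le\frac p{1-p},$$

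which turns (16) into (17). $\square$

## 4 Conclusion

We have proved the convergence theorem for Acc-Prox-SVRG from one recursion, obtained by adding the three estimates (12)–(14). The simplification comes from bounding the variance by $D(x_*,y_k)$, which convexity already subtracts. The algorithm, the assumptions and the range of learning rates are those of [1], and the resulting bound gives linear convergence for every $p\in(0,1)$.

# Supplementary Material

## 1 Proof of Lemma 2

Both arguments are classical and are included for completeness.

*Proof of (8).* The case $b=n$ is trivial, so let $b<n$ and put $c_i=a_i-\bar a$. A given index lies in $I$ with probability $\frac bn$, and two given distinct indices do so with probability $\frac{b(b-1)}{n(n-1)}$. Since $\sum_ic_i=0$, we have $\sum_{i\ne j}\langle c_i,c_j\rangle=-\sum_i\|c_i\|^2$. Hence

$$\mathbb E\Big\|\frac1b\sum_{i\in I}c_i\Big\|^2=\frac1{b^2}\Big(\frac bn-\frac{b(b-1)}{n(n-1)}\Big)\sum_i\|c_i\|^2=\frac\delta n\Big(\sum_i\|a_i\|^2-n\|\bar a\|^2\Big).\qquad\square$$

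*Proof of (9).* The function $\psi(w)=g_i(w)-g_i(y)-\langle\nabla g_i(y),w-y\rangle$ is nonnegative and has an $L$-Lipschitz gradient. Therefore

$$0\le\psi\Big(x-\frac1L\nabla\psi(x)\Big)\le\psi(x)-\frac1{2L}\|\nabla g_i(x)-\nabla g_i(y)\|^2.$$

Averaging over $i$ gives (9). $\square$
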